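\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{cite}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{{\cal L}}
\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfy}{{\boldsymbol y}}
\newcommand{\LCS}{\mathsf{LCS}}
\newcommand{\up}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{On the Maximum Size of Balls of Arbitrary Radius under the Fixed-Length Levenshtein Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A ball of radius $t$ in the \emph{Fixed Length Levenshtein} (FLL) metric consists of the words obtained from a $q$-ary word of length $n$ by $t$ deletions and $t$ insertions. Bar-Lev, Etzion, and Yaakobi found the largest balls of radius one. We extend their result to every radius. For $q\ge 2t+1$ and all $n>t$, we give an exact formula for the maximum size and find all the centers which attain it. For fixed $t$ and $2\le q\le 2t$, we prove that the maximum is smaller than the same formula by $\kappa n^{2t-q+3/2}+O(n^{2t-q+1})$, with an explicit constant $\kappa>0$, and we characterize the centers which are optimal up to this error term. Both results extend to unequal positive numbers of deletions and insertions. Together with a theorem of Yu, Ge, and Schwartz, this gives the maximum size of an anticode with fixed diameter $D\ge q$ up to $O(n^{D-q+1})$.
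\end{abstract}

\section{Introduction}

Deletions and insertions are among the typical errors in DNA storage, and bounds on codes for these errors start by counting the words into which a stored word can be changed. For two words of the same length the relevant distance is the {\bf\emph{Fixed Length Levenshtein} (FLL) \emph{distance}}, the least $t$ such that $t$ deletions and $t$ insertions turn one word into the other. The size of the ball $\cL_t(\bfx)$ of radius $t$ varies with its center $\bfx\in\Z_q^n$, and we ask how large it can be.

The answer is known for radius one. Sala and Dolecek~\cite{SD} gave a formula for $|\cL_1(\bfx)|$, and Bar-Lev, Etzion, and Yaakobi~\cite{BEY} maximized it. For $q\ge3$ the maximum is $n^2(q-1)-n+2$, as stated earlier in~\cite{SGD}, and it is attained when any three consecutive symbols are distinct. For $q=2$ they also found the exact maximum, which is $n^2-\sqrt2\,n^{3/2}+O(n)$. Later work treated the distribution of $|\cL_1(\bfx)|$~\cite{WW}, balls with one deletion and two insertions~\cite{AMN}, a single burst of each type~\cite{XSG}, and balls of minimum size~\cite{PZ}.

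For fixed $t\ge2$ the maximum is $(1+o(1))(q-1)^tn^{2t}/(t!)^2$. This goes back to Cullina, Kiyavash, and Kulkarni~\cite{CK,CKK}, and as far as we know no further term had been determined. The closest recent work is that of Yu, Ge, and Schwartz~\cite{YGS}. They proved that, for fixed $q$ and $D$ and large $n$, the maximum size of an anticode with diameter $D$ equals the maximum size of a ball with $a$ deletions and $b$ insertions, $a+b=D$. They also observed and used the fact that periodic factors of linear length make such a ball smaller. For $q\le D$ they give the leading term of this maximum.

In this paper we show that the two cases of~\cite{BEY} are instances of a dichotomy at $q=2t+1$. For $q\ge2t+1$ and $n>t$, the maximum equals an explicit expression $P_q(n;t,t)$, and it is attained exactly by the words in which equal symbols are more than $2t$ positions apart. For fixed $t$ and $2\le q\le 2t$,
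\[
\max_{\bfx\in\Z_q^n}|\cL_t(\bfx)|=P_q(n;t,t)-\kappa\, n^{2t-q+3/2}+O(n^{2t-q+1}),
\]
where $\kappa>0$ is explicit. This gives the first $q$ terms of the asymptotic expansion, but not the exact value. The optimal centers then consist of $\Theta(\sqrt n)$ segments of period $q$. In the binary case the maximum is
\[
\frac{n^{2t}}{(t!)^2}\Big(1-\sqrt{2t^3/n}+O(1/n)\Big).
\]

No formula like that of~\cite{SD} is available for general $t$. Instead we compare every center with an ideal center which has no repeated symbols. For small $q$ the ideal center exists only formally, and some of its weights are negative. The comparison is made one coordinate at a time, as in Lindeberg's replacement method. It is carried out on an insertion-deletion version of the universal Levenshtein automaton of Mihov and Schulz~\cite{MS}; Touzet~\cite{T} used such automata to count neighborhoods of words.

Section~\ref{sec:def} collects the notation and the known results that we use. Section~\ref{sec:identity} proves an identity for the size of an arbitrary ball. The largest balls are studied in Section~\ref{sec:max}: large alphabets in Section~\ref{sec:large} (Theorem~\ref{thm:large}) and small alphabets in Section~\ref{sec:small} (Theorem~\ref{thm:small}). Section~\ref{sec:anti} contains the application to anticodes. The proof of one counting lemma is deferred to the Appendix.

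\section{Definitions and Previous Results}
\label{sec:def}

Let $q\ge2$, $\Z_q=\{0,\ldots,q-1\}$, and $[n]=\{1,\ldots,n\}$. Intervals $[i,j]$ consist of integers, and $\bfx_{[i,j]}=x_i\cdots x_j$. We write $\LCS(\bfx,\bfy)$ for the length of a longest common subsequence of $\bfx$ and $\bfy$.

\begin{definition}
The \emph{ball with $a$ deletions and $b$ insertions} centered at $\bfx\in\Z_q^n$ is
\[
\cL_{a,b}(\bfx)\triangleq\{\bfy\in\Z_q^{n-a+b}\ :\ \LCS(\bfx,\bfy)\ge n-a\}.
\]
Its maximum size over $\bfx\in\Z_q^n$ is denoted by $M_q(n;a,b)$. The FLL $t$-ball is $\cL_t(\bfx)=\cL_{t,t}(\bfx)$.
\end{definition}

Unless stated otherwise, $a,b\ge1$ and $n>a$. We put
\[
D=a+b,\qquad m=n-a+b,\qquad \gamma_{(d,e)}=\frac{(q-1)^e}{d!\,e!},
\]
with $\gamma_{(d,e)}=0$ if $d<0$ or $e<0$.

We need three classical counts. First, every word of length $j-e$ has exactly
\begin{equation}\label{eq:ins}
\sum_{i=0}^e\binom ji(q-1)^i
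\end{equation}
supersequences of length $j$~\cite{L}. Second, by MacMahon's formula for plane partitions in a box~\cite[Section~7.21]{St}, the number of $2\times\beta$ arrays with entries in $[0,\alpha-1]$ and weakly decreasing rows and columns is
\begin{equation}\label{eq:nara}
\nu(\alpha,\beta)\triangleq\frac1{\alpha+\beta}\binom{\alpha+\beta}{\beta}\binom{\alpha+\beta}{\beta+1}\qquad(\alpha\ge1,\ \beta\ge0).
\end{equation}
Third, Schensted's correspondence~\cite{Sch} assigns to each word in $[n]^N$ a partition $\lambda$ of $N$, whose number of rows is the length of a longest strictly decreasing subsequence of the word. By the hook-length and hook-content formulas~\cite[Section~7.21]{St}, the number of words with a given $\lambda$ is
\[
K_\lambda(n)\triangleq N!\prod_{(i,j)\in\lambda}\frac{n+j-i}{h_\lambda(i,j)^2},
\]
where $h_\lambda(i,j)$ is the hook length in row $i$ and column $j$.

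\begin{definition}
For every $q$, including $q\le n$ (with $0^0=1$), let
\[
P_q(n;a,b)\triangleq\sum_{N=n-a}^{m}\binom mN(q-n)^{m-N}\sum_{\substack{\lambda\vdash N\\ \lambda\text{ has at least }n-a\text{ rows}}}K_\lambda(n).
\]
\end{definition}

This is a polynomial in $q$, and the number of its summands is bounded in terms of $b$.

\begin{example}\label{ex:P}
Expanding the definition gives $P_q(n;1,1)=n^2(q-1)-n+2$ and, for $n\ge3$,
\[
P_q(n;2,2)=\binom n2^2q^2-\frac{n^2(n-2)(n+3)}2\,q+\frac{n^4+4n^3-7n^2-10n+12}4 .
\]
\end{example}

\begin{lemma}\label{lem:rsk}
If the symbols of $\bfx\in\Z_q^n$ are distinct, then $|\cL_{a,b}(\bfx)|=P_q(n;a,b)$.
\end{lemma}
\begin{proof}
Order the symbols of $\bfx$ so that $\bfx$ is decreasing. Suppose that exactly $N$ entries of $\bfy$ are symbols of $\bfx$. Their positions and the remaining entries can be chosen in $\binom mN(q-n)^{m-N}$ ways. The word $\bfy$ is in the ball if and only if these $N$ entries contain a strictly decreasing subsequence of length $n-a$.
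\end{proof}

\section{The Size of an FLL Ball}
\label{sec:identity}

In this section we find an exact expression for the \emph{deficit}
\[
\Delta(\bfx)\triangleq P_q(n;a,b)-|\cL_{a,b}(\bfx)|
\]
of an arbitrary center. We start with an automaton which recognizes the ball.

Let $R=[0,a]\times[0,b]$, ordered coordinatewise. A \emph{cell} $c=(d,e)\in R$ stands for $d$ deletions and $e$ insertions. It lies in column $d$, in row $e$, and on the \emph{diagonal} $\delta(c)=d-e$. We write $|c|=d+e$, $\bar c=(a,b)-c$, and $R_c=\{c'\in R:c'\le c\}$.

A \emph{state} is an up-set $U\subseteq R$, and $\up{X}$ is the state generated by a set $X$ of cells. The \emph{corners} of $U$ are its minimal cells, and $U$ is \emph{principal} if it has exactly one corner. The \emph{root} of a nonempty state is the coordinatewise minimum of its cells. Dually, the \emph{tip} of a nonempty down-set is the coordinatewise maximum of its cells. Let $U^+=(U+(0,1))\cap R$. The set $\partial U=U\setminus U^+$ consists of the lowest cell in each nonempty column of $U$. It contains the corners, and its cells lie on distinct diagonals.

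A \emph{pattern} is a sequence $T_1,T_2,\ldots$ of subsets of $[-b,a]$. Its states are
\begin{equation}\label{eq:step}
U_0=R,\qquad U_j=U_{j-1}^+\cup\up{c\in U_{j-1}:\delta(c)\in T_j}.
\end{equation}
We call $U_j$ the state at \emph{time} $j$, and the passage from $U_{j-1}$ to $U_j$ \emph{step} $j$. Two properties follow at once from~\eqref{eq:step}.
\begin{itemize}
\item[(S1)] $U_j\subseteq U_{j-1}$, and only the cells $c\in\partial U_{j-1}$ matter in the second term of~\eqref{eq:step}. A corner $c$ of $U_{j-1}$ belongs to $U_j$ if and only if $\delta(c)\in T_j$.
\item[(S2)] For every cell $z$, the sets $U_j\cap R_z$ obey~\eqref{eq:step} with $R_z$ in place of $R$.
\end{itemize}
A \emph{chain} of a pattern is a sequence of pairs $(i,j)$ of positive integers, strictly increasing in both coordinates, each of which satisfies $i-j\in T_j$.

\begin{lemma}\label{lem:chain}
A cell $(d,e)$ is in $U_j$ if and only if $j\le e$ or there is a chain of length $j-e$ in $[j+d-e]\times[j]$.
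\end{lemma}
\begin{proof}
Let $V_j$ be the set of cells with this property. Then $V_0=R$, and $V_j$ is an up-set (to increase $e$, drop the last pair). We check that $V_j$ obeys~\eqref{eq:step}. Clearly $V_{j-1}^+\subseteq V_j$. If $(d,e)\in V_{j-1}$ and $d-e\in T_j$, then $(d,e)\in V_j$, since for $j>e$ we can append the pair $(j+d-e,j)$.

Conversely, let $(d,e)\in V_j$ with $j\ge1$. If $j\le e$, or if the chain has no pair of the form $(i,j)$, then $e\ge1$ and $(d,e-1)\in V_{j-1}$. Otherwise its last pair is $(j+d'-e,j)$ for some $0\le d'\le d$. Then $(d',e)\in V_{j-1}$ and $d'-e\in T_j$.
\end{proof}

A pattern of length $m$ is \emph{accepted} if $U_m\ne\varnothing$, that is, if $(a,b)\in U_m$. By Lemma~\ref{lem:chain}, this means that it has a chain of length $n-a$ in $[n]\times[m]$.

Extend $\bfx$ in any way to a two-sided infinite sequence. We say that the cell $c$ \emph{reads} the symbol $x_{j+\delta(c)}$ at step $j$. The pattern of a word $\bfy$ is given by $T_j=\{k\in[-b,a]:x_{j+k}=y_j\}$, and the states of $\bfy$ are the states of its pattern. In a strictly increasing sequence of $n-a$ pairs in $[n]\times[m]$, every pair $(i,j)$ satisfies $-b\le i-j\le a$. Hence $\bfy\in\cL_{a,b}(\bfx)$ if and only if its pattern is accepted.

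For $T\subseteq[-b,a]$, let $\omega_j(T)$ be the number of symbols $y_j\in\Z_q$ which give $T_j=T$. Define the \emph{ideal weight} by
\[
\omega^*(\varnothing)=q-D-1,\qquad \omega^*(T)=1\ \text{ if }|T|=1,\qquad \omega^*(T)=0\ \text{ if }|T|\ge2 .
\]
Both $\omega_j$ and $\omega^*$ have total mass $q$. The weight of a pattern is the product of the weights of its entries. Let $F_j(U)$ be the number of words in $\Z_q^j$ with $U_j=U$, and let $F^*_j(U)$ be the total ideal weight of the patterns of length $j$ with $U_j=U$. For a down-set $W$, put $G_j(W)=F^*_j(\{\bar c:c\in W\})$.

By (S1), $F^*_j$ is a weighted count of sequences of $j$ \emph{moves}. A move from $U$ either \emph{selects} a cell $c\in\partial U$ and leads to $U^+\cup\up c$, with weight $1$, or selects nothing and leads to $U^+$, with weight $q-|\partial U|$.

\begin{definition}
A \emph{box} is a triple $Q=(p,\alpha,\beta)$ with $\alpha\ge1$, $\beta\ge0$, and $p,\,p+(\alpha,\beta)\in R$. Whenever a box is given we write
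\[
u=p+(\alpha,0),\qquad v=p+(0,\beta),\qquad z=p+(\alpha,\beta),\qquad g=\alpha+\beta=\delta(u)-\delta(v),
\]
and call $g$ its \emph{width}. A pair $(U,W)$ of a state and a down-set is \emph{critical} if $U^+\cap W=\varnothing$. The box $Q$ is \emph{linked} in $(U,W)$ at step $j$ if this pair is critical, $u$ and $v$ are in $U\cap W$ and read the same symbol at step $j$, and no cell of $U\cap W$ on a diagonal strictly between them reads this symbol. Let
\[
\Delta_j(Q)\triangleq\sum_{(U,W):\ Q\text{ is linked at step }j}F_{j-1}(U)\,G_{m-j}(W).
\]
\end{definition}

\begin{lemma}\label{lem:identity}
For every $\bfx\in\Z_q^n$ we have $\Delta(\bfx)=\sum_{j=1}^m\sum_Q\Delta_j(Q)$.
\end{lemma}
\begin{proof}
Given a pattern of length $m$, let $W_m=R$, and let $W_{j-1}$ be the down-set generated by $(W_j-(0,1))\cap R$ and by the cells $c\in W_j$ with $\delta(c)\in T_j$. Each of the conditions $U_j\cap W_j\ne\varnothing$ and $U_{j-1}\cap W_{j-1}\ne\varnothing$ is equivalent to
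\begin{equation}\label{eq:accept}
U_{j-1}^+\cap W_j\ne\varnothing\quad\text{or}\quad T_j\cap\delta(U_{j-1}\cap W_j)\ne\varnothing .
\end{equation}
Hence, for each $j$, condition~\eqref{eq:accept} is equivalent to acceptance. The reflection $c\mapsto\bar c$ turns the recursion for $W_j$ into~\eqref{eq:step}, with $a-b-T_j$ in place of $T_j$. Therefore the total ideal weight of the sequences $T_{j+1},\ldots,T_m$ with $W_j=W$ is $G_{m-j}(W)$.

Let $H_j$ be the total weight of the accepted patterns when the first $j$ entries are weighted by $\omega_1,\ldots,\omega_j$ and the others by $\omega^*$. Then $H_m=|\cL_{a,b}(\bfx)|$. The number $H_0$ is a polynomial in $q$ which does not depend on $\bfx$. For large $q$ we can take a center with $x_{1-b},\ldots,x_{m+a}$ all distinct, and then $\omega_j=\omega^*$ for every $j$. By Lemma~\ref{lem:rsk}, $H_0=P_q(n;a,b)$ for all large $q$, and hence for all $q$.

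To compute $H_{j-1}-H_j$, fix all entries except $T_j$, and put $U=U_{j-1}$ and $W=W_j$. If $(U,W)$ is not critical, then every $T_j$ leads to acceptance, and both weights give $q$. If it is critical, then $U\cap W\subseteq\partial U$. The sets $T_j$ which satisfy~\eqref{eq:accept} have ideal weight $|U\cap W|$, while their $\omega_j$-weight is the number of distinct symbols read by $U\cap W$. Any two cells of $\partial U$ are the cells $u,v$ of a unique box, so the difference is the number of linked boxes. Thus $H_{j-1}-H_j=\sum_Q\Delta_j(Q)$, and we sum over $j$.
\end{proof}

\section{The Maximum FLL Balls with Arbitrary Radius}
\label{sec:max}

By Lemma~\ref{lem:identity}, a deficit can only be caused by equal symbols at distance at most $D$. These can be avoided in a long word exactly when $q\ge D+1$. We treat this case first.

\subsection{The Large Alphabet Case}
\label{sec:large}

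\begin{theorem}\label{thm:large}
If $a,b\ge1$, $n>a$, and $q\ge a+b+1$, then
\[
M_q(n;a,b)=P_q(n;a,b).
\]
The maximum is attained at $\bfx$ if and only if $x_i\ne x_{i'}$ whenever $0<i'-i\le a+b$.
\end{theorem}
\begin{proof}
All the weights are now nonnegative. By the last paragraph of the proof of Lemma~\ref{lem:identity}, replacing $\omega^*$ by $\omega_j$ in entry $j$ never increases the weight of the accepted patterns, whichever other entries were already replaced. Hence $\Delta(\bfx)\ge0$.

Words with the stated property exist, for example $x_i=i\bmod q$. Since $q>D$, each of them can be extended in both directions with the property preserved. Then no box is ever linked, and $\Delta(\bfx)=0$.

Suppose now that $x_i=x_{i'}$, where $0<i'-i\le D$. Choose a set $S\subseteq[n]\setminus\{i,i'\}$ of size $n-a-1$ with at most $b$ elements between $i$ and $i'$. This is possible because
\[
\min\{n-2,\ n-(i'-i)-1+b\}\ge n-a-1 .
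\]
Form a list which consists of the elements of $S$ smaller than $i'$ in increasing order, then a blank, and then the elements of $S$ larger than $i$ in increasing order. Its length is at most $m$. Let $j$ be the position of the blank. If position $l$ holds the number $h$, put $T_l=\{h-l\}\cap[-b,a]$, and put $T_l=\varnothing$ beyond the end of the list.

With $T_j=\varnothing$ the pattern is not accepted, since $|S|<n-a$. Filling the blank with $i$, or with $i'$, creates an increasing subsequence of length $n-a$ in the list. So the pattern is accepted both with $T_j=\{i-j\}$ and with $T_j=\{i'-j\}$. By~\eqref{eq:accept}, the pair $(U,W)=(U_{j-1},W_j)$ is critical and two cells of $U\cap W$ read the same symbol. Every move has positive weight, because $q\ge a+2$, and so $F^*_{j-1}(U)G_{m-j}(W)>0$. Therefore, if entry $j$ is replaced first, the weight strictly decreases. The other replacements do not increase it, and $\Delta(\bfx)>0$.
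\end{proof}

For $a=b=1$ this is the non-binary theorem of~\cite{BEY}.

\subsection{The Small Alphabet Case}
\label{sec:small}

In this subsection $a,b\ge1$ and $2\le q\le D$ are fixed, and $n$ tends to infinity. Implied constants depend only on $q,a,b$, and on the parameter $K$ where it appears. Define
\begin{align*}
A&=\frac1{q-1}\sum_{\beta=0}^{q-2}\binom{q-1}{\beta}\binom{q-1}{\beta+1}\gamma_{(a-q+1+\beta,\;b-\beta)},&
\kappa&=\sqrt{2AB},\\
B&=\sum_{\beta=1}^{q-1}\binom{q-1}{\beta}^2\gamma_{(a-q+\beta,\;b-\beta)},&
L&=\sqrt{2An/B}.
\end{align*}
The terms with $\beta=\min\{b,q-2\}$ and $\beta=\min\{b,q-1\}$, respectively, show that $A,B>0$.

\begin{definition}
A word $\bfx\in\Z_q^n$ is \emph{admissible} if any $q-1$ consecutive symbols of $\bfx$ are distinct. A \emph{break} of an admissible word is an index $i$ with $x_i=x_{i-q+1}$. Cutting $\bfx$ just before each break divides it into \emph{segments}, whose lengths are denoted by $s_1,\ldots,s_r$. The word is \emph{$K$-balanced} if it is admissible and $\sum_{i=1}^r(s_i-L)^2\le Kn$.
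\end{definition}

Every binary word is admissible, and its segments are its maximal alternating segments. In general, each $x_i$ with $i\ge q$ is either $x_{i-q+1}$ or the one symbol missing from $\bfx_{[i-q+1,i-1]}$, and these choices are free. This is Pansiot's encoding~\cite{P}. We always extend an admissible word in both directions by the missing symbol, so that no new break appears. If $i$ is not a break, then $\bfx_{[i-q+1,i]}$ is a permutation of $\Z_q$. Consequently,
\begin{equation}\label{eq:period}
\text{if $[i,i']$ contains no break, then}\quad x_i=x_{i'}\iff q\mid i'-i .
\end{equation}
For an admissible word let $\Lambda=\max\{r,s_1,\ldots,s_r\}$, so that $\sqrt n\le\Lambda\le n$, and let
\begin{equation}\label{eq:E}
E\triangleq Arn+\frac B2\sum_{i=1}^rs_i^2=\kappa n^{3/2}+\frac B2\sum_{i=1}^r(s_i-L)^2 .
\end{equation}
The equality holds because $An=BL^2/2$ and $\sum s_i=n$. We will show that the deficit of a good center is about $En^{D-q}$. Thus a break costs $An^{D-q+1}$, and a segment of length $s$ costs $\frac B2s^2n^{D-q}$.

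We first estimate the ideal weights. Every state with root $p$ has a unique representation
\[
U(p;d_1,\ldots,d_s)\triangleq\up{p+(d_s,0),\ p+(d_{s-1},1),\ \ldots,\ p+(d_1,s-1),\ p+(0,s)},
\]
where $s\ge0$, $1\le d_1\le\cdots\le d_s$, and all the listed cells are in $R$. It is reached from $\up p$ by selecting $p+(d_1,0),\ldots,p+(d_s,0)$ in this order.

\begin{lemma}\label{lem:ideal}
If $U$ has root $p$, then for all large $j$ the number $F_j^*(U)$ is a polynomial in $j$ with leading term $\gamma_pj^{|p|}$.
\end{lemma}
\begin{proof}
We use induction on $|p|$. By (S1), a move leaves a nonempty state unchanged only if the state is principal and its corner is selected. Call such a move a loop. Every other move shrinks the state, so at most $|R|$ consecutive states are nonempty and nonprincipal.

First let $U=\up p$, with $p=(d,e)$. If $p=(0,0)$, then $F^*_j(U)=1$. Otherwise, split each sequence of moves at the last principal state before time $j$. For large $j$ this expresses $F^*_j(\up p)-F^*_{j-1}(\up p)$ as a fixed linear combination of terms $F^*_{j-s}(\up{p'})$, with $p'<p$ and $s$ bounded. We need the sum of the coefficients when $|p'|=|p|-1$. For $p'=p-(0,1)$, the first move can be any move other than the loop, and these have total weight $q-1$. For $p'=p-(1,0)$, it must select $p$. In both cases $p$ is then a corner, so it must be selected in all subsequent moves, and this leads to $\up p$. The two sums are therefore $q-1$ and $1$. Since
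\begin{equation}\label{eq:gamma}
(q-1)\gamma_{(d,e-1)}+\gamma_{(d-1,e)}=|p|\,\gamma_p,
\end{equation}
the claim for $\up p$ follows by summation.

Now let $U=U(p;d_1,\ldots,d_s)$ with $s\ge1$, and split at the last principal state $\up{p'}$. The terms with $p'<p$ form a polynomial of degree less than $|p|$. If $p'=p$, then each remaining move has to select a cell in the row of $p$, since otherwise this row becomes empty. So these moves are the ones listed before the lemma, and they contribute $F^*_{j-s}(\up p)$.
\end{proof}

In particular, $P_q(n;a,b)=\sum_{U\neq\varnothing}F^*_m(U)$ is, for large $n$, a polynomial in $n$ with leading term $\gamma_{(a,b)}n^D$. Fix a sufficiently large constant $C\ge4D$. For a down-set $W$ with tip $z$, Lemma~\ref{lem:ideal} gives $|G_j(W)|=O(n^{|\bar z|})$ for $0\le j\le m$, and
\begin{equation}\label{eq:G}
G_j(W)=\gamma_{\bar z}\,j^{|\bar z|}+O(n^{|\bar z|-1}),\qquad G_j(W)\ge\tfrac12\gamma_{\bar z}\,j^{|\bar z|}\qquad(C\le j\le m).
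\end{equation}
If $p=(d,e)\in U_j$ for a word $\bfy$ of length $j>e$, then $\bfy$ contains one of the at most $\binom{j+d-e}d$ subsequences of length $j-e$ of $\bfx_{[1,j+d-e]}$. So by~\eqref{eq:ins}, for every center and all $0\le j\le m$,
\begin{equation}\label{eq:alive}
|\{\bfy\in\Z_q^j:p\in U_j\}|\le\gamma_pj^{|p|}+O(n^{|p|-1}).
\end{equation}
The next lemma shows that the negative weights have little effect.

\begin{lemma}\label{lem:sign}
For every center, $\Delta_j(Q)\ge0$ if $j\le m-C$, and $\Delta_j(Q)\ge-O(n^{D-q})$ if $j>m-C$.
\end{lemma}
\begin{proof}
The first claim follows from~\eqref{eq:G}. For the second, let $R'$ consist of the last $\min\{q,a+1\}$ columns of $R$. If $U\subseteq R'$, then whether $Q$ is linked in $(U,W)$ depends on $W$ only through $W\cap R'$. By (S2) and reflection, the total ideal weight of each value of $W\cap R'$ is a weighted count of moves in a rectangle with at most $q$ columns. There all moves have nonnegative weight, so such a state $U$ contributes a nonnegative amount. If $U\not\subseteq R'$, then $a\ge q$ and $(a-q,b)\in U$. Then $F_{j-1}(U)=O(n^{D-q})$ by~\eqref{eq:alive}, while $G_{m-j}(W)=O(1)$.
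\end{proof}

Let $\pi_j(p)=F_j(\up p)$. Note that $\pi_j((0,0))=1$ for every center.

\begin{lemma}\label{lem:pi}
Let $\bfx$ be admissible.
\begin{enumerate}
\item[(a)] Two distinct cells can both be corners of the state of a word for only $O(\Lambda)$ consecutive times in $[0,m]$.
\item[(b)] For $0\le j\le m$ we have $\pi_j(p)=\gamma_pj^{|p|}+O(\Lambda n^{|p|-1})$, and $O(\Lambda n^{|p|-1})$ words of length $j$ satisfy $p\in U_j\ne\up p$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By (S1) the two corners read the same symbol at each of these steps. This gives a factor of $\bfx_{[1-b,m+a]}$ with a period at most $D$. If the factor has two equal symbols at distance $q-1$, then it has a break in every period, and its length is $O(r)$. Otherwise all but $O(1)$ of its symbols lie in one segment.

(b) By~\eqref{eq:alive} it suffices to prove the lower bound on $\pi_j(p)$. We use induction on $|p|$, the case $p=(0,0)$ being clear. Take a word of length $k$ with state $\up{p'}$. If $p'=p-(0,1)$, append any of the $q-1$ symbols not read by $p'$. If $p'=p-(1,0)$, append the symbol read by $p$, provided that $p'$ does not read it; this excludes at most $r$ values of $k$. In both cases $p$ becomes a corner. From then on always append the symbol read by $p$. The cell $p$ stays a corner, and by (a) the state is $\up p$ from time $k+\tau$ on, for some $\tau=O(\Lambda)$. The resulting words are distinct, since $k$ is the last time at which the state is principal and different from $\up p$. Hence
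\[
\pi_j(p)\ge\sum_{0\le k\le j-\tau}\big((q-1)\pi_k(p-(0,1))+\pi_k(p-(1,0))\big)-O(\Lambda n^{|p|-1}),
\]
where cells outside $R$ contribute zero. The induction hypothesis and~\eqref{eq:gamma} complete the proof.
\end{proof}

The coefficients in $A$ and $B$ come from the following local count.

\begin{lemma}\label{lem:local}
Let $Q$ be a box and let $\bfy$ be a word of length $k$ with state $\up p$. Put $i=k+1+\delta(p)$, and assume that $x_i,\ldots,x_{i+g-1}$ are distinct. Consider the continuations of $\bfy$ by $\beta$ symbols which keep $u$ in the state and, if $\beta\ge1$, remove $p$ at their first step.
\begin{enumerate}
\item[(a)] They correspond bijectively to the $\binom{g-1}\beta$ sequences $1\le d_1\le\cdots\le d_\beta\le\alpha$, and the resulting state $U$ agrees on $R_z$ with $U(p;d_1,\ldots,d_\beta)$.
\item[(b)] There are $\nu(\alpha,\beta)$ ways to choose a continuation and a down-set $W$ with tip $z$ such that $u,v\in W$ and $(U,W)$ is critical. If $d_1=\cdots=d_\beta=\alpha$, there are $\binom{g-1}\beta$ such down-sets.
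\end{enumerate}
\end{lemma}
\begin{proof}
By (S2) we may work in $R_z$. At step $k+s$, where $1\le s\le\beta$, the cells of $\partial U_{k+s-1}\cap R_z$ lie on diagonals between $\delta(p)-s+1$ and $\delta(p)+\alpha$. They read distinct positions in $[i,i+g-1]$, and hence distinct symbols. So each symbol acts as a move, and each of these cells is selected by exactly one symbol. The cell $u$ is kept if and only if a cell in the row of $p$ is selected. This proves (a).

A down-set with tip $z$ which contains $u$ and $v$ is determined by a sequence $\alpha\ge w_1\ge\cdots\ge w_\beta\ge0$, where $p+(w_s,s)$ is its last cell in that row. The pair $(U,W)$ is critical if and only if $w_s\le d_{\beta+1-s}-1$ for all $s$. Thus the rows $(d_\beta-1,\ldots,d_1-1)$ and $(w_1,\ldots,w_\beta)$ form an array counted by~\eqref{eq:nara}. If all $d_s=\alpha$, the condition is just that every $w_s$ is at most $\alpha-1$.
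\end{proof}

We now single out the main terms in Lemma~\ref{lem:identity}. For admissible $\bfx$, call $j\in[m]$ \emph{far} if its distance from $0$, from $m$, and from every break exceeds $C$. For far $j$, let $\ell(j)$ be the distance from $j$ to the first index of its segment. We define two types of pairs $(j,Q)$, and for each of them a set of \emph{standard} words of length $j-1$.

\medskip\noindent
\textbf{Type I.} Here $g\le q-1$ and $\beta<j\le m-C$. In addition, for $i=j+\delta(v)$, the symbols $x_i,\ldots,x_{i+g-1}$ are distinct and $x_{i+g}=x_i$. A standard word is a word of length $j-1-\beta$ with state $\up p$, followed by a continuation from Lemma~\ref{lem:local}.

\medskip\noindent
\textbf{Type II.} Here $\bfx$ is admissible, $j$ is far, $g=q$, and $\beta\ge1$. A standard word starts with a word of length $k$ with state $\up p$, where
\begin{equation}\label{eq:k}
j-\ell(j)+C\le k\le j-C,
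\end{equation}
followed by a continuation from Lemma~\ref{lem:local}. Then $v$ is a corner. Each remaining symbol is the one read by $v$, which is the only way to keep $v$. By~\eqref{eq:period}, the cells between $p$ and $z$ which read this symbol are exactly $u$ and $v$. So after $\beta$ more steps, and from then on, the state agrees on $R_z$ with $\up{u,v}=U(p;\alpha,\ldots,\alpha)$. Different values of $k$ give different words, as $k$ is the last time at which $p$ is in the state.

\medskip
For a pair of either type, let $\Gamma_j(Q)$ be the part of $\Delta_j(Q)$ which comes from standard words and from down-sets with tip $z$. By Lemma~\ref{lem:local},
\begin{equation}\label{eq:Gamma}
\Gamma_j(Q)=
\begin{cases}
\nu(\alpha,\beta)\,\widetilde G\,\pi_{j-1-\beta}(p)&\text{for type I},\\[1mm]
\binom{q-1}{\beta}^2\,\widetilde G\,\sum_{k}\pi_k(p)&\text{for type II},
\end{cases}
\end{equation}
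where $k$ ranges over~\eqref{eq:k} and $\widetilde G$ is an average of numbers $G_{m-j}(W)$ in which $W$ has tip $z$. Let $\Gamma(\bfx)$ be the sum of all these terms, each of which is nonnegative. Lemmas~\ref{lem:identity} and~\ref{lem:sign} and~\eqref{eq:G} give
\begin{equation}\label{eq:lower}
\Delta(\bfx)\ge\Gamma(\bfx)-O(n^{D-q}).
\end{equation}

\begin{lemma}\label{lem:main}
If $\bfx$ is admissible, then $\Gamma(\bfx)=n^{D-q}\big(E+O(n+\Lambda E/n)\big)$.
\end{lemma}
\begin{proof}
For fixed $\alpha$ and $\beta$ we have $p+\bar z=(a-\alpha,b-\beta)$. The binomial theorem, applied in each coordinate, gives
\begin{equation}\label{eq:binom}
\sum_p\gamma_p\gamma_{\bar z}\,i^{|p|}(n-i)^{|\bar z|}=\gamma_{(a-\alpha,b-\beta)}\,n^{D-g}\qquad\text{for every }i.
\end{equation}

The pairs of type I are those with $g=q-1$ and $\beta<j\le m-C$ for which $j+\delta(u)$ is a break. All but $O(1)$ of the $r-1$ breaks $i$ give one such pair for every box of width $q-1$, with $j=i+O(1)$. By~\eqref{eq:G}, \eqref{eq:Gamma}, \eqref{eq:binom}, and Lemma~\ref{lem:pi}(b), each of these breaks contributes $An^{D-q+1}+O(\Lambda n^{D-q})$. Each other break contributes $O(n^{D-q+1})$.

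For type II, the range~\eqref{eq:k} has $\ell(j)+O(1)$ elements, and each of them satisfies $\pi_k(p)=\gamma_pj^{|p|}+O(\Lambda n^{|p|-1})$. In the same way, every far $j$ contributes
\[
n^{D-q}\big(B\ell(j)+O(1+\ell(j)\Lambda/n)\big).
\]
Each segment has only $O(1)$ indices which are not far, so $\sum_{j\text{ far}}\ell(j)=\frac12\sum s_i^2+O(n)$. Adding the two types gives the lemma.
\end{proof}

\begin{lemma}\label{lem:structure}
For every $K$ there is $K'$ such that, for large $n$, every $\bfx\in\Z_q^n$ with
\[
\Delta(\bfx)\le\kappa n^{D-q+3/2}+Kn^{D-q+1}
\]
is $K'$-balanced.
\end{lemma}
\begin{proof}
By~\eqref{eq:lower}, $\Gamma(\bfx)=O(n^{D-q+3/2})$. The same holds for the reversal of $\bfx$, which has the same deficit. We first use only boxes with $p=(0,0)$, for which $\pi_k(p)=1$ and $|\bar z|=D-g$. Such boxes exist for every width $g\in[D]$, and for $g=q$ we can take $\beta\ge1$.

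Let $g$ be the least distance between two equal symbols of $\bfx$, say $x_i=x_{i+g}$. After reversal if needed, $i\le n/2$. If $g\le q-2$, we get a pair of type I with $\Gamma_j(Q)=\Omega(n^{D-q+2})$, by~\eqref{eq:G} and~\eqref{eq:Gamma}. This is impossible for large $n$, so $\bfx$ is admissible.

Reversal sends a break $i$ to the break $n+q-i$. So in $\bfx$ or in its reversal at least half of the breaks are at most $n/2+q$. Each of these contributes $\Omega(n^{D-q+1})$ to $\Gamma$, and hence $r=O(\sqrt n)$. Similarly, if $\bfx$ has a segment of length $s$, then $\bfx$ or its reversal has a segment whose first $s/2-O(1)$ indices are at most $n/2$. When $s$ exceeds a suitable constant, the pairs of type II at these indices contribute $\Omega(s^2n^{D-q})$. Hence $s=O(n^{3/4})$, and so $\Lambda=O(n^{3/4})$.

Now~\eqref{eq:lower} and Lemma~\ref{lem:main} give
\[
E\le\kappa n^{3/2}+O(n+\Lambda E/n).
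\]
Since $\Lambda=o(n)$, it follows that $E=O(n^{3/2})$. Then~\eqref{eq:E} and $\Lambda\ge\sqrt n$ give
\begin{equation}\label{eq:boot}
\sum_{i=1}^r(s_i-L)^2=O(\Lambda\sqrt n).
\end{equation}
Either $\Lambda=r$, or $\Lambda$ is one of the $s_i$ and $(\Lambda-L)^2=O(\Lambda\sqrt n)$. In both cases $\Lambda=O(\sqrt n)$, so the sum in~\eqref{eq:boot} is $O(n)$.
\end{proof}

It remains to show that a balanced center has no other losses of this order. In a $K$-balanced word every segment has length $O(\sqrt n)$, and all but $O(1)$ of them have length at least $L/2$. Hence $\Lambda=O(\sqrt n)$, and every interval of length $O(\sqrt n)$ contains $O(1)$ breaks. These facts lead to the next lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:two}
Let $\bfx$ be $K$-balanced, let $j\in[m]$, let $Q$ be a box, and put $\theta=|p|+\frac12\lfloor g/q\rfloor$. There are $O(n^\theta)$ words of length $j-1$ with $u,v\in U_{j-1}$. Apart from $O(n^{\theta-1/2})$ \emph{exceptional} words, each of them has the following two properties. Its state equals $\up p$ at some time. If $g=q$ and $j$ is far, then the last such time $k$ satisfies~\eqref{eq:k}.
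\end{lemma}

\begin{lemma}\label{lem:balanced}
If $\bfx$ is $K$-balanced, then $\Delta(\bfx)=\kappa n^{D-q+3/2}+O(n^{D-q+1})$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:main} and~\eqref{eq:E}, it suffices to prove that $\Delta(\bfx)-\Gamma(\bfx)=O(n^{D-q+1})$. A down-set which contains $u$ and $v$ has tip at least $z$. Thus Lemma~\ref{lem:two} gives
\begin{equation}\label{eq:crude}
|\Delta_j(Q)|=O\big(n^{D-g+\frac12\lfloor g/q\rfloor}\big).
\end{equation}
The exceptional words, and the down-sets whose tip is not $z$, contribute at most $n^{-1/2}$ times this bound. Also, $\Delta_j(Q)=0$ unless $u$ and $v$ read the same symbol at step $j$, which requires $g\ge q-1$. Only $O(\sqrt n)$ indices $j$ are not far. There are three cases.

\medskip\noindent
\textbf{Case 1: $g>q$.} If $g\ge2q$, then $g-\frac12\lfloor g/q\rfloor\ge2q-1\ge q+1$, so the sum of~\eqref{eq:crude} over $j$ is $O(n^{D-q})$. If $q<g<2q$, then far indices contribute nothing by~\eqref{eq:period}, and the sum is again $O(n^{D-q})$.

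\medskip\noindent
\textbf{Case 2: $g=q$.} The indices which are not far contribute $O(n^{D-q+1})$ by~\eqref{eq:crude}. If $\beta=0$, then $v=p$, and $|\Delta_j(Q)|=O(n^{D-q})$ by~\eqref{eq:alive}. The remaining pairs are of type II. For them, a word which is not exceptional leaves $\up p$ after a time $k$ that satisfies~\eqref{eq:k} and keeps both $u$ and $v$, so it is standard. Hence $\Delta_j(Q)-\Gamma_j(Q)=O(n^{D-q})$. The sum over $j$ is $O(n^{D-q+1})$.

\medskip\noindent
\textbf{Case 3: $g=q-1$.} Here $j+\delta(u)$ must be a break. Discard the pairs which are not of type I and those for which $j-1+\delta(u)$ is also a break. There are $O(1)$ of them, and each contributes $O(n^{D-q+1})$. For any other pair, consider a word which contributes to $\Delta_j(Q)$ and is not exceptional. Let $k$ be the last time at which its state is $\up p$. We claim that $k=j-1-\beta$, so that the word is standard.

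If $\beta=0$, then $p=v\in U_{j-1}$, so $k=j-1$. Let $\beta\ge1$. Since $Q$ is linked, $v\in\partial U_{j-1}$. After time $k$ all the states lie in $\up p\setminus\{p\}$. As $u$ is kept, each later symbol is read by a cell $c$ with $p<c\le u$. At such a step the lowest cell $c'\le v$ in the column of $p$ rises by one row, unless it reads the same symbol. We have $0<\delta(c)-\delta(c')\le q-1$, so by admissibility the latter is possible only for $c=u$ and $c'=v$. Thus the lowest cell reaches $v$ at time $k+\beta\le j-1$. If $k+\beta<j-1$, then it stays at $v$ in step $j-1$, which makes $j-1+\delta(u)$ a break. This proves the claim.

Hence $\Delta_j(Q)-\Gamma_j(Q)=O(n^{D-q+1/2})$ for each of these $O(\sqrt n)$ pairs.
\end{proof}

\begin{theorem}\label{thm:small}
Fix $a,b\ge1$ and $2\le q\le a+b$. Then
\[
M_q(n;a,b)=P_q(n;a,b)-\sqrt{2AB}\;n^{a+b-q+3/2}+O(n^{a+b-q+1}).
\]
For fixed $K$, the size of the ball centered at any $K$-balanced word is within $O(n^{a+b-q+1})$ of the maximum. Conversely, for every $K$ there is $K'$ such that, for large $n$, every center whose ball size is within $Kn^{a+b-q+1}$ of the maximum is $K'$-balanced.
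\end{theorem}
\begin{proof}
Let $r$ be an integer nearest to $n/L$. Write $n$ as a sum of $r$ integers which differ by at most one; each of them is $L+O(1)$. For large $n$ there is an admissible word with these segment lengths, and it is $1$-balanced. By Lemma~\ref{lem:balanced}, the least deficit is at most $\kappa n^{D-q+3/2}+O(n^{D-q+1})$. The last assertion now follows from Lemma~\ref{lem:structure}. In particular, the optimal centers are $K'$-balanced for a constant $K'$, and Lemma~\ref{lem:balanced} gives the first two assertions.
\end{proof}

\begin{corollary}\label{cor:binary}
For fixed $a,b\ge1$,
\[
M_2(n;a,b)=\frac{n^{a+b}}{a!\,b!}\Big(1-a\sqrt{2b/n}+O(1/n)\Big).
\]
In particular, for fixed $t\ge1$,
\[
\max_{\bfx\in\Z_2^n}|\cL_t(\bfx)|=\frac{n^{2t}-\sqrt{2t^3}\;n^{2t-1/2}}{(t!)^2}+O(n^{2t-1}).
\]
\end{corollary}
\begin{proof}
For $q=2$ we have $A=\frac a{a!\,b!}$, $B=\frac{ab}{a!\,b!}$, and $P_2(n;a,b)=\frac{n^D}{a!\,b!}+O(n^{D-1})$.
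\end{proof}

For $t=1$ this is the estimate $n^2-\sqrt2\,n^{3/2}+O(n)$ of~\cite{BEY}. For general $t$, most alternating segments of an optimal binary center have length close to $L=\sqrt{2n/t}$.

\begin{example}
Let $a=b=2$. Then $(A,B)$ equals $(\frac12,1)$, $(4,9)$, and $(10,9)$ for $q=2,3,4$, respectively. With Example~\ref{ex:P}, the two theorems give
\[
\max_{\bfx\in\Z_q^n}|\cL_2(\bfx)|=
\begin{cases}
\frac14n^4-n^{7/2}+O(n^3)&q=2,\\[1mm]
n^4-5n^3-6\sqrt2\,n^{5/2}+O(n^2)&q=3,\\[1mm]
\frac94n^4-9n^3+\frac{57}4n^2-6\sqrt5\,n^{3/2}+O(n)&q=4,\\[1mm]
P_q(n;2,2)&q\ge5,\ n\ge3.
\end{cases}
\]
\end{example}

\section{Anticodes with Fixed Diameter}
\label{sec:anti}

Let $\mathcal A_q(n,D)$ be the maximum size of an \emph{anticode with diameter $D$}, that is, of a subset of $\Z_q^n$ in which all FLL distances are at most $D$. It was shown in~\cite{BEY} that $\mathcal A_2(n,1)=n+1$. Yu, Ge, and Schwartz~\cite[Theorem~1.1]{YGS} proved that for fixed $q\ge2$ and $D\ge1$ and all large $n$,
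\begin{equation}\label{eq:YGS}
\mathcal A_q(n,D)=\max_{a+b=D,\ a,b\ge0}M_q(n+a-b;a,b),
\end{equation}
and that this equals $\sum_{i=0}^D\binom ni(q-1)^i$ when $q\ge D+1$. Theorem~\ref{thm:small} applies to all the other alphabets. Write $\kappa_q(a,b)$ for its constant $\sqrt{2AB}$.

\begin{corollary}
For fixed $2\le q\le D$,
\[
\mathcal A_q(n,D)=\max_{a+b=D,\ a,b\ge1}\Big\{P_q(n+a-b;a,b)-\kappa_q(a,b)\,n^{D-q+3/2}\Big\}+O(n^{D-q+1}).
\]
In particular, for $D\ge2$, $a=\lfloor D/2\rfloor$, and $b=\lceil D/2\rceil$,
\[
\mathcal A_2(n,D)=\frac{n^D}{a!\,b!}\Big(1-a\sqrt{2b/n}+O(1/n)\Big).
\]
\end{corollary}
\begin{proof}
The terms of~\eqref{eq:YGS} with $a=0$ or $b=0$ are at most $\gamma_{(a,b)}n^D+O(n^{D-1})$. Since $\gamma_{(0,D)}<\gamma_{(1,D-1)}$ and $\gamma_{(D,0)}<\gamma_{(D-1,1)}$ for $2\le q\le D$, they can be omitted. Theorem~\ref{thm:small} gives the other terms. For $q=2$ the leading coefficient is largest when $|a-b|\le1$. For odd $D$, Corollary~\ref{cor:binary} decides between the two candidates, as $a\sqrt b$ is smaller when $a<b$.
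\end{proof}

\section{Conclusion}

We determined the largest FLL balls of radius $t$ exactly for $q\ge2t+1$ and $n>t$. For fixed $t$ and $2\le q\le2t$ we determined their size up to $O(n^{2t-q+1})$, together with all the centers which are optimal to this precision. The term of order $n^{3/2}$ found in~\cite{BEY} has a counterpart for every such $q$ and $t$, which comes from balancing the number of breaks against the lengths of the periodic segments. For $t\ge2$ and $q\le2t$, the exact maximum remains open, and so does its behavior when $t$ grows with $n$.

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:two}}

Let $\bfy$ be a word of length $j-1$ with $u,v\in U_{j-1}$. Choose corners $c_{j-1}\le u$ and $c'_{j-1}\le v$ of $U_{j-1}$. Going backwards, choose corners $c_{i-1}\le c_i$ and $c'_{i-1}\le c'_i$ of $U_{i-1}$; this is possible since $U_i\subseteq U_{i-1}$. We have $c_0=c_0'=(0,0)$. Let $k$ be the last time with $c_k=c'_k$, and call this cell $p_0$. Then $p_0\le p$, and we put $h=|p|-|p_0|$.

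Call a step $i\in[k+1,j-1]$ \emph{active} if $(c_i,c'_i)\ne(c_{i-1},c'_{i-1})$. There are at most $2D$ active steps, and $k+1$ is active if $k<j-1$. At an inactive step, both $c_i$ and $c_i'$ read $y_i$, by (S1). By Lemma~\ref{lem:pi}(a), $j-k=O(\sqrt n)$. A \emph{cluster} is a maximal interval of active steps. It is \emph{free} if it does not contain $j-1$ and its distance from every break exceeds $C$. Let $f$ be the number of free clusters.

We first bound $f$. Split the motion of $c_i$ and $c_i'$ after time $k$ into unit increments of one coordinate. Each increment changes $\delta(c_i)-\delta(c'_i)$ by $\pm1$. The two cells start at $p_0$ and never exceed $u$ and $v$, respectively. So at most $g+h$ of the changes are positive and at most $h$ are negative. By~\eqref{eq:period}, applied to the neighboring inactive steps, the difference is divisible by $q$ just before and just after a free cluster; before the first cluster it is zero. If a free cluster has $\xi$ positive and $\eta$ negative changes, it follows that $\xi+(q-1)\eta$ is a positive multiple of $q$. Hence $qf\le(g+h)+(q-1)h$, that is,
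\begin{equation}\label{eq:f}
f\le h+\lfloor g/q\rfloor .
\end{equation}

Next we count the words with given $h$ and $f$. A free cluster has $O(\sqrt n)$ possible locations. Any other cluster has $O(1)$ possible locations, since only $O(1)$ breaks are within distance $O(\sqrt n)$ of $j$. The clusters determine $k$. There are $O(1)$ choices for $p_0$ and for the cells and symbols at the active steps, and these determine all the symbols after time $k$. By~\eqref{eq:alive}, there are $O(n^{|p|-h})$ choices for $\bfy_{[1,k]}$. By~\eqref{eq:f}, the number of words is therefore
\[
O(n^{|p|-h+f/2})=O(n^{\theta-h/2}).
\]
This proves the first assertion.

Declare a word exceptional if $h\ge1$, or if $h=0$ and $f<\lfloor g/q\rfloor$, or if $h=0$ and $U_k\ne\up p$. The first two classes have size $O(n^{\theta-1/2})$ by the count above. The same holds for the third, since by Lemma~\ref{lem:pi}(b) it leaves only $O(n^{|p|-1/2})$ choices for $\bfy_{[1,k]}$. For every other word $U_k=\up p$. Moreover, $k$ is the last time with this state, because $c_i=c_i'$ whenever $U_i$ is principal.

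Finally, let $g=q$ and let $j$ be far. A word which is not exceptional has $h=0$ and $f=1$. Its free cluster uses all of the $q$ available increments. So it is the only cluster, it starts at $k+1$, and after it $c_i=u$ and $c_i'=v$. Hence $x_{i+\delta(u)}=x_{i+\delta(u)-q}$ at every later step $i\le j-1$.

Suppose that there is a break between the cluster and $j$, and let $l$ be the first one. Its distance from both exceeds $C$, so $l=i+\delta(u)$ for one of these steps. Then $x_{l-q}=x_l=x_{l-q+1}$, which is impossible since $l-1$ is not a break. Thus $k+1$ and $j$ lie in the same segment. Only $O(1)$ such values of $k$ violate~\eqref{eq:k}. Each of them fixes the location of the cluster, and so accounts for $O(n^{|p|})=O(n^{\theta-1/2})$ words. We declare these words exceptional as well, which completes the proof. \qed

\end{document}
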